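# Infinite-Horizon Distributionally Robust Control with White Nominal Noise: Algebraic Structure and a Sharp Plant-Independent Controller Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite-horizon linear-quadratic control by linear time-invariant controllers when the law of the disturbance process lies in a Wasserstein-2 ball around white noise with identity covariance. The optimal controller is non-rational in general. We determine how many controller states are needed to come within a factor $1+\varepsilon$ of its cost. For every stabilizable and detectable plant with $n$ states, under full information or measurement feedback, $O(n\log^2(1/\varepsilon))$ states suffice. The constant is absolute: it does not depend on the plant matrices, the numbers of inputs and outputs, or the radius of the ball. A family of single-input LQR problems shows that the bound is sharp. The proof rests on a hidden algebraic structure in the optimality conditions. For the multivariable LQR, this structure also shows that the eigenvalues of the worst-case power spectrum, at any dual parameter above the $H_\infty$ level, are algebraic functions of $\cos\omega$. They are determined by one polynomial of degree at most $n$ in $\cos\omega$.

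## I. Introduction

A controller has to be designed before the statistics of its disturbances are known exactly. Stochastic ($H_2$) design trusts a single distribution, and robust ($H_\infty$) design discards distributions altogether. Both owe much of their success to one fact: for a plant with $n$ states, controllers with $n$ states are enough, however badly the plant is conditioned [9].

Distributionally robust (DR) control lies between the two. It minimizes the worst expected cost over a set of distributions, often a Wasserstein ball. Over a finite horizon and around a Gaussian nominal law, affine policies are optimal for independent noise [5] and for correlated noise [6]. Over an infinite horizon, there are convex formulations for finite impulse response closed loops [8], and for balls that constrain the marginal law at each time [7].

Hajar, Kargin, Malik and Hassibi [1] place the ball around the law of the whole disturbance process. They derive the optimality conditions of the resulting DR-LQR problem and argue that its solution has no finite state-space realization. They then fit rational controllers for scalar disturbances, and leave vector disturbances and measurement feedback open. Their work on regret [2], [3] and filtering [4] follows the same pattern. None of these papers bounds the order needed for a prescribed loss in cost.

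We ask whether the basic fact of $H_2$ and $H_\infty$ theory survives: does the number of plant states alone control the size of a near-optimal DR controller?

### A. Contributions

As in [1], the nominal disturbance is white with identity covariance, and controllers are linear and time-invariant.

*a) An order bound independent of the plant and the radius.* Order $O(n\log^2(1/\varepsilon))$ suffices for a factor $1+\varepsilon$ (Theorem 2). This covers vector disturbances, measurement feedback, arbitrarily slow modes and zeros on the unit circle. No condition number appears, even inside the logarithm.

*b) A matching lower bound.* For every $n$ and every sufficiently small $\varepsilon$, some DR-LQR problem needs order $\Omega(n\log^2(1/\varepsilon))$ (Theorem 3).

*c) Algebraic structure of the worst case.* For the DR-LQR with $p$ disturbance channels and a dual parameter above the $H_\infty$ level, at most $(2p+1)(n+1)$ real numbers determine the eigenvalues of the worst-case spectrum at all frequencies (Theorem 1).

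*d) Comparison to [1]–[4].* For the regret cost, [3, Thm. 4.2] gives an explicit finite-parameter formula for the worst-case spectrum, up to spectral factorization. The LQR cost also contains the cost of the non-causal controller. When $p>1$, that term need not commute with the spectrum, and the optimality conditions of [1] and [4] remain equations for an unknown matrix function. We find invariants that survive this non-commutativity.

*e) Methods borrowed.* Proving rationality by reflection in the unit circle is classical for extremal problems [10], and our invariants resemble Manakov's [11]. The rate $\log^2(1/\varepsilon)$ goes back to Newman [12]. We obtain it by discretizing a half-line problem, in the spirit of [13]. We also use the entropy integral [14], a projection underlying the order bound of $H_\infty$ synthesis [15], and Hankel lower bounds for rational approximation (see [19]).

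## II. Preliminaries and Problem Setup

### A. Notations

The symbol $\int$ without limits denotes the average over the unit circle $\mathbb T$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\Phi\|_2^2=\int\|\Phi\|_F^2$. A function is *causal* if its Fourier series has no positive powers of $z$, and $\mathcal H_s$ denotes the causal Hardy space. The minimal order of a stable rational $F$ is $\deg F$.

For $\Phi\in L_\infty$, the Hankel operator $\Gamma_\Phi$ maps $f\in\mathcal H_2$ to the strictly anticausal part of $\Phi f$. We set
$$\nu(\Phi)=\operatorname{rank}\Gamma_\Phi ,$$
which counts the unstable poles of $\Phi$. Thus $\nu(\Phi)=0$ for every causal $\Phi$, rational or not, and $\nu(F^*)=\deg F$ for stable rational $F$.

All constants in $O(\cdot)$ are absolute. Systems have real coefficients, and every construction below respects the symmetry $\Phi(\bar z)=\overline{\Phi(z)}$.

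### B. Linear-Quadratic Control

Consider the plant
$$
\begin{aligned}
x_{t+1}&=Ax_t+B_ww_t+B_uu_t,\\
s_t&=C_sx_t+D_ww_t+D_uu_t,\\
y_t&=C_yx_t+D_yw_t,
\end{aligned}\tag{1}
$$
with $x_t\in\mathbb R^n$, $n\ge1$, disturbance $w_t\in\mathbb R^p$, regulated output $s_t\in\mathbb R^q$, and stage cost $|s_t|^2$. We always assume that $(A,B_u)$ is stabilizable and $(C_y,A)$ is detectable.

By the Youla parametrization [9], the closed-loop maps $w\mapsto s$ of stabilizing controllers $y\mapsto u$ form the set
$$\mathscr T=\{T_1+T_2QT_3:\ Q\in\mathcal H_\infty\},$$
where the $T_i$ are stable and of degree at most $2n$. A rational $Q$ gives a controller of order at most $n+\deg Q$.

Call the plant *regular* if $T_2$ has full column rank and $T_3$ has full row rank on $\mathbb T$. Their outer factors are then stably invertible and can be absorbed into $Q$. This gives
$$\mathscr T=\{T_1+UQV:\ Q\in\mathcal H_\infty\},\qquad U^*U=I,\quad VV^*=I, \tag{2}$$
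with $U,V$ stable and of degree $O(n)$. The controller order is at most $\deg Q+O(n)$.

The *DR-LQR plant* of [1] has positive definite state and input weights, and its controller sees $(x_t,w_t)$. Here we parametrize around the LQR feedback, with closed-loop matrix $A_K$. Then (2) holds with $V=I$, so we count this plant as regular. By the LQR Riccati equation, $T_1^*U$ is causal. Moreover, $[\,T_1\ \ U\,]$ has a realization with state matrix $A_K$.

### C. Distributionally Robust Control

**Definition 1 (Worst-case expected cost).** Over a horizon of length $t$, take the largest expected cost among all laws within Wasserstein-2 distance $r\sqrt t$ of the nominal law. The cost $C(T,r)$ of a closed loop $T$ is the limit of this quantity divided by $t$.

For a zero-mean white nominal law with identity covariance, strong duality ([2, Thm. 5], [1, Thm. 1]) gives
$$C(T,r)=\inf_{\gamma>\|T\|_\infty^2}\ \gamma r^2+\varphi_\gamma(T),\qquad \varphi_\gamma(T)=\int\operatorname{tr}\,T^*T\,(I-\gamma^{-1}T^*T)^{-1}. \tag{3}$$
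We use only this formula. We set $\varphi_\gamma(T)=\infty$ unless $T^*T\prec\gamma I$ almost everywhere.

Completing the square shows that, for every $D\in L_2$ and $\gamma>\|T\|_\infty^2$,
$$\gamma\|D\|_2^2+\varphi_\gamma(T)\ \ge\ \|T(I+D)\|_2^2, \tag{4}$$
with equality when $I+D=(I-\gamma^{-1}T^*T)^{-1}$.

**Problem 1.** Let $C_\star(r)$ be the infimum of $C(T,r)$ over $\mathscr T$. Let $C_N(r)$ be the infimum over internally stabilizing controllers of order at most $N$. How large must $N$ be to ensure $C_N(r)\le(1+\varepsilon)C_\star(r)$?

## III. Main Theoretical Results

We first describe the exact optimum. As in [1], we index it by the dual parameter $\gamma$.

**Theorem 1 (Algebraic structure).** Let the plant be regular and let $\gamma>\inf_{T\in\mathscr T}\|T\|_\infty^2$. Then $\varphi_\gamma$ has a unique minimizer $T\in\mathscr T$, and $\|T\|_\infty^2<\gamma$. Put $H=(I-\gamma^{-1}T^*T)^{-1}$. The closed loop $T$ is optimal for the radius $r=\|H-I\|_2$, its worst-case power spectrum is $M_\gamma=H^2$, and $C_\star(r)=\gamma\int\operatorname{tr}(H^2-H)$. Moreover:

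1. The function $\operatorname{tr}M_\gamma^{1/2}$ agrees almost everywhere with an algebraic function of $z$.
2. For the DR-LQR plant, there is a real polynomial $F(h,c)$, of degree $2p$ in $h$ and at most $n$ in $c$, with the following property. For almost every $\omega$, the eigenvalues of $M_\gamma^{1/2}(e^{j\omega})$ are exactly the positive roots of $F(\cdot,\cos\omega)$, counted with multiplicity.

The proof is in Section IV.

**Remark 1.** In case 2, a given level is a root either at every frequency or at no more than $n$ frequencies in $[0,\pi]$. So although the worst-case spectrum is non-rational in general, its eigenvalues obey the same bound on level crossings as those of an $n$-state rational spectrum.

**Theorem 2 (Plant-independent order).** There is an absolute constant $c_1$ such that, for every stabilizable and detectable plant (1), every $r>0$ and every $\varepsilon\in(0,1]$,
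$$C_N(r)\le(1+\varepsilon)\,C_\star(r)\qquad\text{whenever}\qquad N\ge c_1\,n\log^2(2/\varepsilon).$$

**Theorem 3 (Sharpness).** There are absolute constants $c_2,\varepsilon_0>0$ with the following property. For every $n\ge1$ and $0<\varepsilon\le\varepsilon_0$, there are a radius $r>0$ and a DR-LQR plant with $n$ states, one control and one disturbance, for which
$$C_N(r)\le(1+\varepsilon)\,C_\star(r)\qquad\text{implies}\qquad N\ge c_2\,n\log^2(1/\varepsilon).$$

These are proved in Sections V and VI. Together they answer Problem 1.

**Corollary 4.** For $N/n$ above an absolute constant, the supremum of $C_N(r)/C_\star(r)-1$, over all $n$-state plants (1) and radii with $C_\star(r)>0$, is $\exp\big(-\Theta(\sqrt{N/n})\big)$.

**Remark 2.** The controller in Theorem 2 is constructed from the exact optimum. We make no claim about the running time of this construction.

## IV. The Optimal Closed Loop in the Frequency Domain

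In this section the plant is regular, and we scale the output so that $\gamma=1$. Fix $T^0\in\mathscr T$ with $\theta:=\|T^0\|_\infty<1$.

### A. The Optimality Condition

**Lemma 5.** The functional $\varphi_1$ has a unique minimizer $T\in\mathscr T$. With $H=(I-T^*T)^{-1}$, the function
$$Y:=VH^2T^*U$$
belongs to $\mathcal H_1$ and is strictly causal.

The proof is in Appendix I.

### B. A Form with Finitely Many Unstable Poles

The following constructions are pointwise in $z\in\mathbb T$. On $\mathbb C^p\oplus\mathbb C^q$, let $J=\operatorname{diag}(I,-I)$ and $[v',v]=v'^*Jv$. The graphs
$$\mathcal G_+=\{(a,Ta)\},\qquad \mathcal G_-=\{(T^*\zeta,\zeta)\}$$
are complementary and $J$-orthogonal. The form $[\cdot,\cdot]$ is positive on the first and negative on the second. Write $v=v_++v_-$ for the corresponding decomposition.

The subspaces
$$\mathcal S_+=\{(a,Ta):Va=0\},\qquad \mathcal S_-=\{(T^*\zeta,\zeta):U^*\zeta=0\}$$
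are the same for every member of $\mathscr T$. They are the ranges of
$$R_+=\begin{bmatrix}I\\T_1\end{bmatrix}(I-V^*V),\qquad R_-=\begin{bmatrix}T_1^*\\I\end{bmatrix}(I-UU^*).$$
The $J$-orthogonal projections onto them are
$$P_+=R_+(V^*V+R_+^*JR_+)^{-1}R_+^*J,\qquad P_-=-R_-(UU^*-R_-^*JR_-)^{-1}R_-^*J. \tag{5}$$
Replacing $T_1$ by $T^0$ leaves $R_\pm$ unchanged, so both inverted matrices are at least $(1-\theta^2)I$. Hence $P_\pm$ are rational and have no poles on $\mathbb T$.

Let $P=I-P_+-P_-$, and let $\mathcal D$ be its range, the $J$-orthogonal complement of $\mathcal S_++\mathcal S_-$. With $\mathcal D_\pm=\mathcal D\cap\mathcal G_\pm$, we have the $J$-orthogonal sums
$$\mathcal G_\pm=\mathcal D_\pm\oplus\mathcal S_\pm,\qquad \mathcal D=\mathcal D_+\oplus\mathcal D_- .$$

The next lemma is the basis of both Theorem 1 and Theorem 2. It represents a form that depends on $T$ and $T^*$ by a matrix built only from causal and rational functions.

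**Lemma 6.** Let
$$W=I-2\begin{bmatrix}I\\-T\end{bmatrix}V^*YU^*\begin{bmatrix}-T&I\end{bmatrix}.$$
For all $v,v'\in\mathcal D$,
$$v'^*Wv=v'^*v-(v'_+)^*v_-,\qquad \operatorname{Re}v^*Wv=\tfrac12\big(|v|^2+|v_+|^2+|v_-|^2\big). \tag{6}$$

*Proof.* For $v=(v_1,v_2)$ we have $v_+=(a,Ta)$ and $v_-=(T^*\zeta,\zeta)$, where
$$a=H(v_1-T^*v_2),\qquad \zeta=(I-TT^*)^{-1}(v_2-Tv_1).$$
Therefore
$$(v'_+)^*v_-=2a'^*T^*\zeta=2\,(v_1'-T^*v_2')^*\,H^2T^*\,(v_2-Tv_1).$$
Membership in $\mathcal D$ gives $v_1'-T^*v_2'\in\operatorname{ran}V^*$ and $v_2-Tv_1\in\operatorname{ran}U$. So $H^2T^*$ may be replaced by $V^*VH^2T^*UU^*=V^*YU^*$, which proves the first identity. The second follows by expanding $|v_++v_-|^2$. ∎

### C. Proof of Theorem 1

*Step 1: a matrix with real eigenvalues.* Let $L=PJWP$, so that $[v',Lv]=v'^*Wv$ on $\mathcal D$. By (6), this form vanishes for $v'\in\mathcal D_+$ and $v\in\mathcal D_-$. On each of $\mathcal D_\pm$ it is the Euclidean inner product.

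Thus $L|_{\mathcal D}$ is block triangular. Its eigenvalues are $\pm1/t_i^\pm$, where $t_i^\pm\in(0,1]$ are the eigenvalues of the Euclidean compression of $\pm J$ to $\mathcal D_\pm$. In particular, they are real.

*Step 2: reflection.* Suppose a real function $f$ is a finite sum of products of $\mathcal H_1$ functions with rational functions that have no poles on $\mathbb T$. Then $f$ is rational and bounded. Indeed, let the polynomial $\pi$ be a common denominator. The real function $|\pi|^2f$ has a Fourier series that terminates on one side, and hence on both.

Write $L=PJP-L_1$. The matrix $L_1$ is linear in $Y$, has range in $\mathcal D_+$, and vanishes on $\mathcal D_+$. So $L_1^2=0$, and $\operatorname{tr}L^2$ is affine in $Y$. By Lemma 5 and reflection, $\operatorname{tr}L^2$ is bounded.

The numbers $t_i^-$ are therefore bounded away from zero. The form $[\cdot,\cdot]$ is then uniformly negative on $\mathcal D_-$, as it is on $\mathcal S_-$, and hence on their $J$-orthogonal sum $\mathcal G_-$. This means that $\|T\|_\infty<1$. Consequently $H$ and $Y$ are bounded, and reflection applies to every coefficient of $\det(\lambda I-L)$. These coefficients are rational in $z$.

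*Step 3: optimality for the radius.* Let $r=\|H-I\|_2$ and $T'\in\mathscr T$. Strict causality of $Y$ gives $\int\operatorname{tr}H^2T^*(T'-T)=0$. By (4),
$$C(T',r)\ge\|T'H\|_2^2\ge\|TH\|_2^2=r^2+\varphi_1(T)\ge C(T,r).$$
So $T$ is optimal, and the spectrum $H^2$ attains its worst-case cost, which equals $\|TH\|_2^2=\int\operatorname{tr}(H^2-H)$.

*Step 4: claim 1.* The sum of the squared Euclidean norms over a $J$-orthonormal basis of $\mathcal G_+$ equals $\operatorname{tr}(I+T^*T)H=2\operatorname{tr}H-p$. Choosing the basis from $\mathcal S_+$ and $\mathcal D_+$ gives
$$2\operatorname{tr}H-p=\operatorname{tr}(P_+J)+\sum_i1/t_i^+ .$$
The first term is rational. The second is a sum of roots of $\det(\lambda I-L)$, so it is algebraic.

*Step 5: claim 2.* Now $V=I$. Let $T_\circ=(I-UU^*)T=(I-UU^*)T_1$, which is the non-causal optimal closed loop, and let $\Pi=I-T_\circ^*T_\circ$. Then $\Pi-H^{-1}=T^*UU^*T\succeq0$ and $YU^*T=H^2\Pi-H$. For real $h$,
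$$G(h):=(h^2-h)I-(h^2T_\circ^*+YU^*)T=(hI-H)\,(hI+H-\Pi^{-1})\,\Pi .$$
The three factors are Hermitian, and $H\succeq\Pi^{-1}\succ0$. So $\det G(h)$ is a real polynomial of degree $2p$ whose positive roots are the eigenvalues of $H$.

On the other hand,
$$h^2T_\circ^*+YU^*=\begin{bmatrix}h^2I&\ Y-h^2T_1^*U\end{bmatrix}\begin{bmatrix}T_1&U\end{bmatrix}^*,$$
and the first factor on the right is causal. Hence $G=G_0-G_1(z^{-1}I-A_K^\top)^{-1}G_2$ with all $G_i\in\mathcal H_\infty$. It follows that
$$\det(z^{-1}I-A_K^\top)\det G=\det\begin{bmatrix}z^{-1}I-A_K^\top&G_2\\G_1&G_0\end{bmatrix}$$
is causal.

The function $F=|\det(zI-A_K)|^2\det G(h)$ is therefore real and contains no power of $z$ above $n$. It is also even in $\omega$. So it is a polynomial of degree at most $n$ in $\cos\omega$. ∎

## V. From the Non-Rational Optimum to a State-Space Controller

We keep the setting of Section IV. We first approximate $T^*$ by a function with few unstable poles. We then use those poles as interpolation data for a rational closed loop.

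### A. Rational Approximation

**Lemma 7 (Counting poles).** For bounded matrix functions, both $\nu(\Phi+\Psi)$ and $\nu(\Phi\Psi)$ are at most $\nu(\Phi)+\nu(\Psi)$. If $\Phi+\Phi^*\succeq cI$ for some $c>0$, then $\nu(\Phi^{-1})\le\nu(\Phi)$.

*Proof.* The bound for sums is clear. Let $\Phi_{++}$ and $\Phi_{--}$ be the compressions of multiplication by $\Phi$ to causal and to strictly anticausal signals. Then $\Gamma_{\Phi\Psi}=\Gamma_\Phi\Psi_{++}+\Phi_{--}\Gamma_\Psi$, which gives the bound for products. For $\Psi=\Phi^{-1}$ the left side is zero, and $\Phi_{--}$ is invertible because its Hermitian part is coercive. ∎

By Lemma 7 and (5), each of $W$, $P$, $P_\pm$, $P^*$ and $P_\pm^*$ has $\nu=O(n)$.

**Lemma 8 (Exponential sums).** For every integer $m\ge2$, there is a space $\mathcal E$ of real decaying exponential polynomials on $[0,\infty)$, of dimension $k=2m^2$, with the following property. For each $t\in(0,1]$, some $f_t\in\mathcal E$ satisfies
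$$f_t(0)=1,\qquad \int_0^\infty\big(f_t+t\dot f_t\big)^2d\tau\le2^{-m}(1-t).$$

The proof is in Appendix II. Uniformity as $t\to0$ will handle arbitrarily tall peaks of the worst-case spectrum. The factor $1-t$ will make the error relative at frequencies where $T$ is small.

**Proposition 9.** For every $m\ge2$ there is $\Psi$ with $\|\Psi\|_\infty\le1$ and $\nu(\Psi)=O(nm^2)$ such that, almost everywhere on $\mathbb T$,
$$\|\Psi-T^*\|_F^2\le\frac{16\cdot2^{-m}}{1-\theta^2}\,\|T\|_F^2 .$$

*Proof.* The decaying solutions of $\dot v=Lv$ in $\mathcal D$ are those that lie in $\mathcal D_-$, and $\mathcal D_-\oplus\mathcal S_-$ is the graph of $T^*$. We recover this graph approximately by a Galerkin method.

*Step 1: construction.* Fix $z$. Consider pairs $\chi=(v,\sigma)\in(\mathcal E\otimes\mathcal D)\oplus\mathcal S_-$, with boundary value $b=v(0)+\sigma=(b_1,b_2)$. Define
$$\mathfrak a(\chi',\chi)=\int_0^\infty v'^*\,(Wv-J\dot v)\,d\tau+b_2'^*b_2 ,$$
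where primes mark the test pair. We have
$$-\operatorname{Re}\int_0^\infty v^*J\dot v\,d\tau=\tfrac12[v(0),v(0)]=\tfrac12\big([b,b]-[\sigma,\sigma]\big)\ge\tfrac12[b,b].$$
Together with (6), this gives
$$\operatorname{Re}\mathfrak a(\chi,\chi)\ge\tfrac12\int_0^\infty\big(|v|^2+|v_-|^2\big)d\tau+\tfrac12|b|^2 . \tag{7}$$

So for each $\zeta\in\mathbb C^q$ there is a unique $\chi$ with $\mathfrak a(\chi',\chi)=b_2'^*\zeta$ for all $\chi'$. Set $\Psi(z)\zeta=b_1$. Taking $\chi'=\chi$ gives $\frac12|b|^2\le\frac12|b_2|^2+\frac12|\zeta|^2$, so $\Psi$ is a contraction.

*Step 2: pole count.* Use an orthonormal basis of $\mathcal E$. The form $\mathfrak a$ then has matrix $\mathbf A$, equal to $\operatorname{diag}(I_k\otimes W,0)$ plus a constant. The space of pairs is the range of $\mathbf P=\operatorname{diag}(I_k\otimes P,P_-)$, and $b_i=E_i\chi$ for constant matrices $E_i$. Thus
$$\Psi=E_1\big(\mathbf P^*\mathbf A\mathbf P+(I-\mathbf P)^*(I-\mathbf P)\big)^{-1}\mathbf P^*E_2^* .$$
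By (7) and $\sigma=b-v(0)$, the inverted matrix has uniformly positive Hermitian part. Lemma 7 gives $\nu(\Psi)=O(kn)$.

*Step 3: error.* Write $(T^*\zeta,\zeta)=v_0+\sigma_0$ with $v_0\in\mathcal D_-$ and $\sigma_0\in\mathcal S_-$. Let $e_i$ be orthonormal eigenvectors of the compression of $-J$ to $\mathcal D_-$, with eigenvalues $t_i\in(0,1]$. Define the trial pair
$$\tilde\chi=(\tilde v,\sigma_0),\qquad \tilde v(\tau)=\sum_i f_{t_i}(\tau)\,e_ie_i^*v_0 .$$
Its boundary value is exactly $(T^*\zeta,\zeta)$. Since $\tilde v$ takes values in $\mathcal D_-$, (6) gives
$$\mathfrak a(\chi',\tilde\chi-\chi)=\int_0^\infty(v'_-)^*\sum_i\big(f_{t_i}+t_i\dot f_{t_i}\big)e_ie_i^*v_0\,d\tau .$$
Take $\chi'=\tilde\chi-\chi$ and apply (7). By Young's inequality, the term $\frac12\int_0^\infty|v'_-|^2d\tau$ cancels. Lemma 8 then yields
$$|(\Psi-T^*)\zeta|^2\le2^{-m}\sum_i(1-t_i)\,|e_i^*v_0|^2 . \tag{8}$$

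We need two more estimates. First, write $\sigma_0=(T^*\zeta_0,\zeta_0)$. Then
$$(1-\theta^2)|\zeta_0|^2\le-[\sigma_0,\sigma_0]\le-[v_0+\sigma_0,v_0+\sigma_0]\le|\zeta|^2 ,$$
so $|v_0|^2\le2|\zeta-\zeta_0|^2\le8|\zeta|^2/(1-\theta^2)$.

Second, write $e_i=(T^*\zeta_i,\zeta_i)$. The matrix with columns $\zeta_i$ is a contraction, so
$$\sum_i(1-t_i)=\sum_ie_i^*(I+J)e_i=2\sum_i|T^*\zeta_i|^2\le2\|T\|_F^2 .$$

Now sum (8) over an orthonormal basis of vectors $\zeta$. By the first estimate, the terms $|e_i^*v_0|^2$ add up to at most $8/(1-\theta^2)$ for each $i$. The second estimate finishes the proof. ∎

### B. The State-Space Controller

For $\|T\|_\infty^2<\gamma$, define the entropy
$$\mathcal I_\gamma(T)=-\gamma\int\log\det(I-\gamma^{-1}T^*T).$$
Both $\mathcal I_\gamma(T)-\|T\|_2^2$ and $\varphi_\gamma(T)$ are positive combinations of the functionals $\int\operatorname{tr}(T^*T)^j$. They are therefore convex.

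**Lemma 10 (Order reduction).** Let $T=F_1+F_2Q'F_3$, where the $F_i$ are stable and rational, $Q'\in\mathcal H_\infty$, and $\|T\|_\infty^2<\gamma$. For every $\delta>0$ there is a stable rational $\hat Q'$ such that $\hat T=F_1+F_2\hat Q'F_3$ satisfies
$$\deg\hat Q'\le\sum_i\deg F_i,\qquad \hat Q'(\infty)=Q'(\infty),\qquad \|\hat T\|_\infty^2<\gamma,\qquad \mathcal I_\gamma(\hat T)\le\mathcal I_\gamma(T)+\delta .$$

This is a version of the fact that minimum-entropy controllers have the order of the plant [14]. Appendix III gives a proof.

**Proof of Theorem 2.** Fix any $T^0\in\mathscr T$ and $\gamma_0>\|T^0\|_\infty^2$. We show, for some $N=O(n\log^2(2/\varepsilon))$ depending only on $n$ and $\varepsilon$, that
$$C_N(r)\le(1+5\varepsilon)\big(\gamma_0r^2+\varphi_{\gamma_0}(T^0)\big). \tag{9}$$
Taking the infimum and replacing $\varepsilon$ by $\varepsilon/5$ then proves the theorem.

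*Step 1: reduction to regular plants.* Append $\beta x$ and $\beta u$ to the regulated output. Add new disturbances, scaled by $\beta$, to every state and every measurement. For $\beta>0$ the new plant is regular, has $n$ states, and has the same stabilizing controllers.

Each old closed loop is a submatrix of the new one, so its cost (3) is no larger. For the controller that gives $T^0$, the new value of $\varphi_{\gamma_0}$ tends to the old one as $\beta\to0$. Since $N$ does not depend on $\beta$, it suffices to prove (9) for regular plants.

Scale the output so that $(1+\varepsilon)\gamma_0=1$. Then $1-\theta^2\ge\varepsilon/2$. Let $T=T_1+UQV$ minimize $\varphi_1$, so that
$$\|T\|_2^2\le\varphi_1(T)\le\varphi_{\gamma_0}(T^0).$$
Put $\gamma_1=1+\varepsilon$ and $\gamma_2=1+2\varepsilon$.

*Step 2: approximating the gradient of the entropy.* The derivative of $\mathcal I_{\gamma_1}$ at $T$ in a direction $\Delta$ is $2\operatorname{Re}\int\operatorname{tr}\Xi\Delta$, where
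$$\Xi=(I-\gamma_1^{-1}T^*T)^{-1}T^* .$$
With $\Psi$ from Proposition 9, set $\Phi=(I-\gamma_1^{-1}\Psi T)^{-1}\Psi$. Lemma 7 gives $\nu(\Phi)=O(nm^2)$. Also,
$$\Phi-\Xi=(I-\gamma_1^{-1}\Psi T)^{-1}(\Psi-T^*)(I-\gamma_1^{-1}TT^*)^{-1},$$
and each inverse has norm at most $2/\varepsilon$. So for some $m=O(\log(2/\varepsilon))$,
$$\|\Phi-\Xi\|_2\le\frac4{\varepsilon^2}\Big(\frac{32\cdot2^{-m}}{\varepsilon}\Big)^{1/2}\|T\|_2\le\frac{\varepsilon^3}{72}\|T\|_2 . \tag{10}$$

*Step 3: interpolation.* The kernel of $\Gamma_{V\Phi U}$ is shift-invariant and has codimension at most $\nu(\Phi)$. By the Beurling–Lax theorem [16, Ch. 2], it equals $B\mathcal H_2$ for a square rational inner function $B$ with $\deg B\le\nu(\Phi)$. In particular, $V\Phi UB$ is causal.

Decompose $Q=Q_1+BQ'$, with the columns of $Q_1$ in $\mathcal H_2\ominus B\mathcal H_2$. Then $\deg Q_1\le\deg B$ and $Q'\in\mathcal H_\infty$. Apply Lemma 10 at level $\gamma_1$, with
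$$F_1=T_1+UQ_1V,\qquad F_2=UB,\qquad F_3=V .$$
The resulting $\hat T$ is the closed loop of a stabilizing controller of order $O(nm^2)$.

Let $\Delta=\hat T-T=UB(\hat Q'-Q')V$. Since $\hat Q'-Q'$ is strictly causal, $\int\operatorname{tr}\Phi\Delta=0$. Strong convexity of the entropy now gives
$$\delta\ge\mathcal I_{\gamma_1}(\hat T)-\mathcal I_{\gamma_1}(T)\ge\|\Delta\|_2^2-2\|\Phi-\Xi\|_2\|\Delta\|_2 .$$
By (10), $\|\Delta\|_2\le\varepsilon^3\|T\|_2/36+\sqrt\delta$.

*Step 4: cost.* The gradient of $\varphi_{\gamma_2}$ at $\hat T$ is $2\hat T(I-\gamma_2^{-1}\hat T^*\hat T)^{-2}$. Since $\|\hat T\|_\infty^2<\gamma_1$, its $L_2$ norm is at most $18\varepsilon^{-2}\|\hat T\|_2$. By convexity, as $\delta\to0$,
$$\varphi_{\gamma_2}(\hat T)\le\varphi_{\gamma_2}(T)+18\varepsilon^{-2}\|\hat T\|_2\|\Delta\|_2\le\varphi_1(T)+\varepsilon\|T\|_2^2+o(1).$$
Hence $C_N(r)\le\gamma_2r^2+(1+\varepsilon)\varphi_{\gamma_0}(T^0)$. Finally, $\gamma_2=(1+2\varepsilon)(1+\varepsilon)\gamma_0\le(1+5\varepsilon)\gamma_0$, which proves (9). ∎

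## VI. A Family of Hard Plants

This section proves Theorem 3. Let $\delta=\varepsilon^{1/25}$, which we may assume to be smaller than any fixed absolute constant.

### A. The Plant and Its Exact Optimum

Put $\varrho=(1-\delta)/(1+\delta)$ and
$$\xi(z)=\frac{(1-\varrho z)(1-\varrho/z)}{1-\varrho^2},\qquad \mu=\frac{\sqrt{\xi^2+4\xi-2\delta}-\xi}{2}.$$
On $\mathbb T$, the function $1/\xi$ is a Poisson kernel, $\xi\in[\delta,1/\delta]$, $0<\mu<1$, and
$$1-\mu=(\mu^2+\delta/2)/\xi . \tag{11}$$

Let $f_\star$ be the causal and causally invertible function with $|f_\star|^2=\mu^2/\xi$ and $f_0:=f_\star(1/\varrho)>0$. Define $a\in(\varrho,1/\varrho)$ and $b,c,b_w>0$ by
$$\frac{a-\varrho}{1/\varrho-a}=\frac{2f_0^2(1-\varrho^2)}{\delta},\qquad b^2=(a-\varrho)(1/\varrho-a),$$
$$c^2=a/\varrho,\qquad b_w^2=c^2(1-\varrho^2)\delta/2 .$$
The plant is the shift register
$$x^{(1)}_{t+1}=ax^{(n)}_t+bu_t+b_ww_t,\qquad x^{(i+1)}_{t+1}=x^{(i)}_t\quad(1\le i<n),$$
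with stage cost $|x_t|^2/n+u_t^2$. It is controllable from each of its two inputs.

In the rest of this subsection, $\xi$, $\mu$ and $f_\star$ are evaluated at $Z=z^n$. Let $X$ be the closed-loop map from $w$ to $x^{(n)}$. The achievable maps are exactly those with $ZX\in\mathcal H_\infty$. Using $|Z-a|^2+b^2=c^2|Z-\varrho|^2$ and completing the square, we get
$$|T|^2=|X|^2+\frac{|(Z-a)X-b_w|^2}{b^2}=|f|^2+\frac{\delta}{2\xi},$$
where
$$f=\frac cb\,(Z^{-1}-\varrho)\,ZX+\frac{b_w(a-Z^{-1})}{bc\,(1-\varrho Z^{-1})}.$$

As $X$ varies, $f$ ranges over all functions in $\mathcal H_\infty$ that equal $f_0$ at the $n$ roots of $z^{-n}=\varrho$. So $f_\star$ is achievable. By (11), its closed loop satisfies $|T_\star|^2=1-\mu$.

Choose $r=\|1/\mu-1\|_2$. By (4), $C(T,r)\ge\int|T|^2/\mu^2$, with equality for $T_\star$. Integrating a causal function against $1/\xi$ gives its mean over those $n$ roots, so $\int(f/f_\star)/\xi=1$. Therefore
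$$C(T,r)-C(T_\star,r)\ge\int\frac{|f/f_\star|^2-1}{\xi}=\int\frac{|f/f_\star-1|^2}{\xi}. \tag{12}$$
Thus $T_\star$ is optimal. Equation (11) gives $\mu+\mu^2/\xi\ge1/2$, hence $\mu^{-2}\le4+4/\xi$, and so $C_\star(r)\le8$.

Suppose that $C_N(r)\le(1+\varepsilon)C_\star(r)$. Then some closed loop $T$ of degree at most $n+N$ makes (12) at most $9\varepsilon$. Since $|f_\star|^2\le1/\xi$, the Cauchy–Schwarz inequality gives
$$\int\big|\,|T|^2-|T_\star|^2\big|\le2\sqrt{9\varepsilon}+9\varepsilon\le9\sqrt\varepsilon . \tag{13}$$

### B. A Hankel Form of Large Numerical Rank

We now evaluate $\xi$ and $\mu$ at $z$. The map $\xi$ sends the open unit disc conformally onto the Riemann sphere minus $[\delta,1/\delta]$. So $\mu$ extends analytically to the disc, except on the segment $I\subset(0,1)$ where $\xi^2+4\xi-2\delta\le0$.

For bounded analytic functions $g,g'$ on the disc, collapsing the contour onto $I$ gives
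$$\int\mu\,z\,g\,g'=\pm\langle g,g'\rangle,\qquad \langle g,g'\rangle:=\frac1{2\pi}\int_I\sqrt{2\delta-\xi(\xi+4)}\;g\,g'\,dz, \tag{14}$$
with a fixed sign.

Substitute $z=(1-v)/(1+v)$, so that $\xi=(\delta^2-v^2)/(\delta(1-v^2))$. For $v\in[\delta,\sqrt\delta]$ we have $\xi\in[-2,0]$, so the square root in (14) is at least $\sqrt{2\delta}$. On this range, $\ell=\log(v+\delta)$ sweeps an interval of length
$$\ell_0\in\big[\tfrac13\log\tfrac1\delta,\ \tfrac12\log\tfrac1\delta\big],$$
and $|dz|\ge2\delta\,d\ell$.

Let $k=\lfloor\ell_0^2\rfloor$ and $\kappa=2k+1$. Consider the $\kappa$-dimensional real space of functions
$$g=\sum_{|l|\le k}c_l\,e^{2\pi jl\ell/\ell_0},\qquad c_{-l}=\bar c_l .$$
They are real on $I$, and Parseval's identity gives $\langle g,g\rangle\ge\delta^2\sum|c_l|^2$. In the disc, $|\operatorname{Im}\ell|\le\pi/2$, so
$$\|g\|_\infty^2\le\kappa\,e^{2\pi^2\ell_0}\sum|c_l|^2\le\delta^{-10}\sum|c_l|^2 .$$
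The space therefore has a $\langle\cdot,\cdot\rangle$-orthonormal basis $g_1,\dots,g_\kappa$ with $\|g_l\|_\infty^2\le\delta^{-12}$.

Form the column vectors
$$\mathbf u=\big(z^ig_l(z^n)\big)_{i,l},\qquad \mathbf u'=\big(z^{n-i}g_l(z^n)\big)_{i,l},\qquad 0\le i<n,\quad 1\le l\le\kappa .$$
By (14), $\int|T_\star|^2\,\mathbf u\mathbf u'^\top=\mp I_{n\kappa}$. Here entries with different indices $i$ vanish because $|T_\star|^2$ is a function of $z^n$.

The rational function $|T|^2$ has at most $n+N$ poles in the disc, and $\mathbf u'(0)=0$. Any combination of the entries of $\mathbf u$ that cancels these poles integrates to zero against $|T|^2\mathbf u'^\top$. Hence $\int|T|^2\,\mathbf u\mathbf u'^\top$ has rank at most $n+N$.

The difference of the two matrices thus has nuclear norm at least $n\kappa-n-N$. By (13), that norm is at most
$$9\sqrt\varepsilon\cdot n\kappa\,\delta^{-12}=9\sqrt\delta\,n\kappa\le n\kappa/2 .$$
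So $N\ge n(\kappa/2-1)\ge c_2\,n\log^2(1/\varepsilon)$, which proves Theorem 3. ∎

## VII. Future Work

Three questions remain open here. The first is whether a plant-independent bound holds for colored nominal noise, since our relative error estimate uses whiteness. The second is to compute the controller of Theorem 2 with a number of operations that is also independent of conditioning. The third is to describe the eigenvectors of the worst-case spectrum, about which Theorem 1 makes no claim.

## Appendix I: Proof of the Optimality Condition

*Proof of Lemma 5.* Let $g(\sigma)=\sigma^2/(1-\sigma^2)$ for $|\sigma|<1$, and $g=\infty$ otherwise. For $m\ge2$, let $g_m$ be the even $C^1$ function that equals $g$ on $|\sigma|\le1-1/m$ and has second derivative $2$ elsewhere. Since $g''\ge2$, the functions $g_m-\sigma^2$ are convex, and $g_m\uparrow g$.

For an even, convex and differentiable function, the sum of its values over the singular values of a matrix is convex and differentiable. Its gradient is obtained by applying the derivative to the singular values [17]. Hence
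$$G_m(T)=\int\sum_ig_m(\sigma_i(T))$$
is strongly convex on $L_2$. It has a unique minimizer $T^{(m)}$ on the closed affine space $T_1+U\mathcal H_2V$. If $2\Lambda_m$ is the gradient there, stationarity says that $V\Lambda_m^*U$ is strictly causal.

For $l>m$, strong convexity gives
$$G_m(T^{(m)})+\|T^{(l)}-T^{(m)}\|_2^2\le G_m(T^{(l)})\le G_l(T^{(l)})\le\inf_{\mathscr T}\varphi_1<\infty .$$
So $T^{(m)}$ converges in $L_2$ to some $T$, and $G_m(T)\le\inf_{\mathscr T}\varphi_1$ for every $m$. By monotone convergence, $\varphi_1(T)\le\inf_{\mathscr T}\varphi_1$. In particular, $T$ is a strict contraction almost everywhere, so $T\in\mathscr T$. It is the unique minimizer by strict convexity.

Stationarity also gives $\operatorname{Re}\int\operatorname{tr}\Lambda_m^*(T^{(m)}-T^0)=0$. Writing $\sigma_i$ for the singular values of $T^{(m)}$, we obtain
$$\int\sum_ig_m'(\sigma_i)(\sigma_i-\theta)\le0 .$$
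Where $\sigma_i\le(1+\theta)/2$, the factor $g_m'(\sigma_i)$ is bounded independently of $m$. Elsewhere, $\sigma_i-\theta\ge(1-\theta)/2$. Hence the $\Lambda_m$ are bounded in $L_1$.

Along a subsequence, $T^{(m)}\to T$ almost everywhere, and then $\Lambda_m\to TH^2$ almost everywhere. The limit is in $L_1$ by Fatou's lemma, and the convergence holds in $L_{1/2}$ by uniform integrability. Since $\mathcal H_{1/2}$ is closed in $L_{1/2}$ and $\mathcal H_{1/2}\cap L_1=\mathcal H_1$ [18], we conclude that $zY\in\mathcal H_1$. ∎

## Appendix II: Proof of the Exponential-Sum Bound

*Proof of Lemma 8.* Let $p_1,\dots,p_k$ list the numbers $1,2,4,\dots,2^{m-1}$, each repeated $2m$ times. Their sum $S$ satisfies $2^m\le S\le2m2^m$. Let $\mathcal E$ consist of the functions whose Laplace transforms are strictly proper with denominator $\prod_i(\lambda+p_i)$. Put
$$B(\lambda)=\prod_i\frac{\lambda-p_i}{\lambda+p_i},\qquad \rho=\prod_i\frac{1-p_it}{1+p_it}\in[0,1).$$

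If $\rho=0$, take $f_t=e^{-\tau/t}$. Otherwise $B(-1/t)=1/\rho$, so
$$\hat f_t(\lambda)=\frac{t}{1+t\lambda}\Big(1+\frac{\rho}{1-\rho}\big(1-B(\lambda)\big)\Big)$$
has no pole at $-1/t$. It defines $f_t\in\mathcal E$ with $f_t(0)=1$. The transform of $f_t+t\dot f_t$ is $t\rho(1-B)/(1-\rho)$.

The function $1-B$ telescopes into orthogonal terms of energies $2p_i$. The integral in the lemma therefore equals
$$e(t)=\frac{2S\,t^2\rho^2}{(1-\rho)^2}.$$

If $t\le2^{-m}$, then $\rho\le e^{-2St}$. This gives $\rho/(1-\rho)\le1/(2St)$, and so $e(t)\le1/(2S)\le2^{-m}(1-t)$.

If $t\ge2^{-m}$, then $p_it\in[1/2,1]$ for $2m$ indices, and each of the corresponding factors of $\rho$ is at most $1/3$. A factor with $p_i=1$ is at most $1-t$. Hence $\rho\le3^{1-2m}(1-t)$, and for $m\ge2$,
$$e(t)\le20\,S\,81^{-m}(1-t)\le2^{-m}(1-t).\qquad∎$$

## Appendix III: Proof of the Order Reduction

*Proof of Lemma 10.* Scale so that $\gamma=1$.

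*Step 1: a finite realization.* Replace $Q'$ by its Fejér means, which have the same value at infinity. Because the $F_i$ are continuous, the resulting closed loops differ uniformly by $o(1)$ from the Fejér means of $T$. Their norms are thus at most $\|T\|_\infty+o(1)$, and their entropies tend to $\mathcal I_1(T)$. So we may assume that $Q'$ has a stable finite realization $(A_c,B_c,C_c,D_c)$, with state $x_c$.

Let $x$ collect the states of minimal realizations of the $F_i$, so that $\dim x=n':=\sum_i\deg F_i$. Write the closed loop as
$$\chi^+=\mathbf A\chi+\mathbf Bw,\qquad s=\mathbf C\chi+\mathbf Dw,\qquad \chi=(x,x_c).$$

*Step 2: storage functions bound the entropy.* Suppose that $X\succ0$ and that the quadratic form
$$\chi^\top X\chi+|w|^2-(\chi^+)^\top X\chi^+-|s|^2 \tag{15}$$
is positive definite in $(\chi,w)$. Then the system is stable, $\|T\|_\infty<1$, and
$$\mathcal I_1(T)\le-\log\det\big(I-\mathbf D^\top\mathbf D-\mathbf B^\top X\mathbf B\big). \tag{16}$$

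To see (16), complete the square in $w$. The form (15) dominates $|G_0w+G_1\chi|^2$, where $G_0^\top G_0$ is the matrix in (16). Hence $I-T^*T\succeq G^*G$ for $G=G_0+G_1(zI-\mathbf A)^{-1}\mathbf B$. Jensen's inequality gives $\int\log|\det G|\ge\log|\det G_0|$.

The bound (16) can be made arbitrarily tight. Append a small output $\beta\chi$, and let $X$ be the stabilizing solution of the bounded-real Riccati equation [9]. Then $X\succeq\beta^2I$, the form (15) is positive definite, and $G$ is the outer spectral factor for the enlarged system. The right side of (16) is then the entropy of that system, which tends to $\mathcal I_1(T)$ as $\beta\to0$. Fix such an $X$.

*Step 3: projection.* Let $\mathcal X=\{(x,0)\}$, and let $\Pi$ be the $X$-orthogonal projection onto $\mathcal X+X^{-1}\mathcal X$. It fixes $\mathcal X$. It also leaves the $x$-coordinate of every vector unchanged, because $\chi-\Pi\chi$ is $X$-orthogonal to $X^{-1}\mathcal X$. Hence $\Pi=\operatorname{diag}(I,\Pi_c)$, with $\operatorname{rank}\Pi_c\le n'$.

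Let $\hat Q'$ have the realization $(\Pi_cA_c,\Pi_cB_c,C_c,D_c)$ on the range of $\Pi_c$. Its closed loop is $\chi^+=\Pi(\mathbf A\chi+\mathbf Bw)$ on the range of $\Pi$, with the same output equation.

Since $\Pi$ does not increase the $X$-norm, (15) stays positive definite and the right side of (16) does not increase. The new closed loop is therefore stable and satisfies the required norm and entropy bounds. It is a cascade that contains $\hat Q'$, so $\hat Q'$ is stable as well. ∎
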